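# How Far Sparsity Can Reduce the Decoding Error in Gallager Codes with Soft Checks

Claude

*Autonomous unpublished manuscript*

## Abstract

Tanaka, Ikeda and Amari expanded the error of the belief propagation decoder in the strength $\rho$ of soft parity checks, and found that the leading term disappears when there is no loop of length 4. We study how much can be gained by excluding short loops when the row weight and the channel noise are fixed, the maximum column weight $D$ grows, and $D\tanh^2\rho$ is a sufficiently small constant. The error is the mean squared difference between the decoder's marginals and the exact ones. For every parity-check matrix with bounded column overlaps, of any size, we bound its limiting value above and below by weighted loop counts, up to a term exponentially small in $\sqrt D$. The worst-case error is $\Theta(1/D)$, and it is still $\Theta(1/D)$ when loops of length 4 and 6 are forbidden. At girth $2g$ it is $O(D^{-h})$, where $h=\lfloor (g-1)/2\rfloor$. This order is attained if and only if Erdős's girth conjecture holds for $h$, and in particular for $h=1,2,3,5$.

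## 1 Introduction

Designers of Gallager codes avoid short loops, because belief propagation is exact only on trees. Tanaka, Ikeda and Amari [1] (see also [2]) gave a justification that applies to an individual matrix. With parity checks of finite strength $\rho$, the decoding error is $O(\rho^2)$, and the coefficient of $\rho^2$ is zero if any two columns overlap in at most one position. This suggests that each increase of the girth improves the accuracy by another order.

Their expansion is taken at a fixed matrix, however. A bit that belongs to $D$ checks receives from them an amount of information of order at most $\lambda=D\tanh^2\rho$. Weak checks are therefore useful only when $D$ is of order $\rho^{-2}$, and then the coefficients of the expansion grow as $\rho$ decreases.

In this paper we evaluate the mean squared error of the marginals for fixed row weight, small constant $\lambda$ and large $D$. Among matrices with bounded column overlaps, the sparsity condition of [1] turns out to improve the worst-case error by at most a constant factor. The first gain in order comes at girth 10. We find the exact order for all girths up to 16 and for girths 22 and 24. For every other girth, sharpness of our upper bound is equivalent to a case of the girth conjecture [3].

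Several approaches to the error of belief propagation have been developed since [1]. The loop series [4] is an exact identity, whose terms still have to be controlled. Worst-case decay of correlations [5] requires $D\tanh\rho$ to be bounded, whereas here it diverges. Expansions at high noise [6, 7] give asymptotic exactness for sparse codes as their length grows. Optimal girth-dependent bounds are known for a different quantity, the Bethe approximation of the permanent [8].

The closest results concern spin glasses at high temperature. Adhikari et al. [9] showed that the exact magnetizations of the Sherrington–Kirkpatrick model on $N$ spins satisfy the TAP equations with mean squared residual $O(1/N)$. Hachem [10] treated pairwise Gaussian couplings on an arbitrary graph of degree $D$. He obtained a residual $O(1/D)$ in the cavity equations, and an error $o(1)$ for approximate message passing when $D\ge\log N$. Our model is the decoding analogue of these, with checks of any fixed weight. We obtain a rate for the decoder itself, with no condition on $N$, together with its dependence on the girth and matching lower bounds. We know of no earlier result of this kind for either model. Two main tools are borrowed: information percolation [11, 12] and a Gaussian comparison of van Handel [13].

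## 2 Gallager codes with soft checks

Fix integers $k\ge2$ and $\omega\ge1$. Let $\mathcal A(D)$ be the set of binary matrices $A$, of any size $K\times N$, in which every row has weight $k$, every column has weight at most $D$, and any two columns overlap in at most $\omega$ positions. Put $\mathcal L(r)=\{i: A_{ri}=1\}$, and write $r\ni i$ for $i\in\mathcal L(r)$. For a vector $y$ and an index set $J$, let $y^J=\prod_{j\in J}y_j$.

The channel model is that of [1]. The noise bits $x_i\in\{\pm1\}$ are independent with mean $\mu=\tanh\beta$, where $\beta>0$ is fixed. Given $x$, the syndrome bits $z_r\in\{\pm1\}$ are independent, with

$$p(z_r\mid x)=\tfrac12\bigl(1+\tau z_r\chi_r\bigr),\qquad \chi_r=x^{\mathcal L(r)},\qquad \tau=\tanh\rho>0. \tag{1}$$

We allow $K>N$. The model is ordinary syndrome decoding of the Gallager code $[A\mid I]$, with different noise levels on the two blocks.

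A *loop* is a cycle of the bipartite graph of bits and checks. An *$\ell$-loop* is a loop with $\ell$ checks, so its length is $2\ell$. The *girth* of $A$ is the least length of a loop. An $\ell$-loop is *loose* if $\ell\ge3$ and its checks involve $\ell(k-1)$ distinct bits, so that they meet only at the bits joining consecutive checks. Let $Z_\ell$ be the number of $\ell$-loops and $Z^\circ_\ell$ the number of loose ones.

We also fix an integer $\ell_0\ge3$. Unless stated otherwise, positive constants $c,C$ and those implied by $O(\cdot)$ depend only on $k,\omega,\beta,\ell_0$. We assume throughout that

$$\lambda\equiv D\tau^2\le\lambda_0,$$

where $\lambda_0$ is a sufficiently small constant of this kind. In particular $\tau\le\sqrt{\lambda_0}$ and $\rho\le2\tau$. Norms are Euclidean.

## 3 Decoding

The exact marginals are $\eta_i=\mathbb E[x_i\mid z]$. The belief propagation decoder keeps a cavity field $u_{ri}\in[-\rho,\rho]$ for each pair $r\ni i$. Its output is

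$$m_i=\tanh\Bigl(\beta+\sum_{r\ni i}u_{ri}\Bigr), \tag{2}$$

and one iteration replaces $u$ by

$$u'_{ri}=\operatorname{artanh}\Bigl(\tau z_r\prod_{j\in\mathcal L(r)\setminus i}\phi(m_j,u_{rj})\Bigr),\qquad \phi(m,u)=\frac{m-\tanh u}{1-m\tanh u}. \tag{3}$$

Let $m^{(n)}$ be the output after $n$ iterations. We measure the decoding error by

$$\mathcal E_n(A)=\frac1N\,\mathbb E\|\eta-m^{(n)}\|^2. \tag{4}$$

The expectation is over the channel only. Equivalently, $\mathcal E_n(A)$ is the amount by which the decoder's mean squared error per bit exceeds that of the Bayes estimator.

The standard initial value is $u=0$. Our bounds on $\mathcal E_n$ hold for any initial value in $[-\rho,\rho]$, even one that depends on $z$. They therefore apply to every equilibrium as well, and convergence need not be assumed.

## 4 Information-geometrical characterization of the error

In [1], an equilibrium is described by two conditions. The partial posteriors, each containing one check, have the same marginals, and their parameters satisfy a log-linear relation. We impose the first condition at the *exact* marginals $\eta$ and measure the failure of the second. This amounts to writing the Bethe equations in terms of marginals, as in the TAP approach.

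Reweight a product distribution on $\{\pm1\}^k$ with means $y$ by $1+a\prod_jx_j$. The new means are

$$T_a(y)_j=\frac{y_j+a\prod_{l\ne j}y_l}{1+a\prod_ly_l}.$$

On $[-2,2]^k$, the map $T_a-\mathrm{id}$ and its first derivatives are $O(|a|)$. Hence, for $|a|\le a_0(k)$ and $\eta\in[-\frac32,\frac32]^k$, the contraction principle gives a unique preimage $T_a^{-1}(\eta)\in[-2,2]^k$. It is a smooth function of $(a,\eta)$. Since $1-T_a(y)_j^2$ has the sign of $1-y_j^2$, the inverse preserves $[-1,1]^k$. Define

$$G_i(a,\eta)=\operatorname{artanh}\Bigl(a\prod_{j\ne i}T_a^{-1}(\eta)_j\Bigr)=a\prod_{j\ne i}\eta_j+a^2\tilde G_i(a,\eta), \tag{5}$$

where $\tilde G_i$ is smooth on $[-a_0,a_0]\times[-1,1]^k$.

Now set $U_{ri}=G_i(\tau z_r,\eta_{\mathcal L(r)})$. Then $|U_{ri}|\le\rho$ and $\phi(\eta_j,U_{rj})=T_{\tau z_r}^{-1}(\eta_{\mathcal L(r)})_j$. Consequently, Eq. (3) evaluated at $(m,u)=(\eta,U)$ returns $U$. Only Eq. (2) can fail, and we call

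$$\varepsilon_i=\eta_i-\tanh\Bigl(\beta+\sum_{r\ni i}U_{ri}\Bigr) \tag{6}$$

the *defect*. Section 5 evaluates the defect, and Section 6 shows that the decoding error is comparable to it.

Both sections use the fact that the syndrome is nearly independent of a few samples from the posterior. For a set $B$ of checks, $z_B$ denotes the corresponding syndrome bits.

**Lemma 1.** Given $z_B$, let $x^{(1)},\dots,x^{(k)}$ be independent samples from $p(x\mid z_B)$. These variables can be coupled with i.i.d. pairs $(\tilde z_r,b_r)_{r\in B}$, independent of the samples, such that $\tilde z_r$ is a uniform sign, $b_r\in\{0,1\}$ has mean $2k\tau$, and $|z_r-\tilde z_r|\le2b_r$.

*Proof.* The joint probability of $z_B$ and the samples is $p(z_B)^{1-k}\prod_qp(x^{(q)})p(z_B\mid x^{(q)})$. Flipping one $z_r$ changes it by a factor of at most $e^{2\rho(2k-1)}$. So the conditional probability of $z_r=1$, given the samples and any other syndrome bits, differs from $\frac12$ by at most $\frac12\tanh((2k-1)\rho)\le k\tau$.

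Draw the samples first. Then generate the $z_r$ in order from independent uniform variables $V_r\in[0,1]$, setting $z_r=1$ when $V_r$ is below the conditional probability. Let $\tilde z_r=1$ exactly when $V_r\le\frac12$, and let $b_r=1$ exactly when $|V_r-\frac12|\le k\tau$. ∎

## 5 Evaluation of the defect

For a function $F$ of $z$, let $\partial_rF=\frac12(F|_{z_r=1}-F|_{z_r=-1})$. Given $x$, the variables $\zeta_r=z_r-\tau\chi_r$ are independent and centered, with variance $1-\tau^2$. For any set $\mathcal C$ of checks, writing $\partial_{\mathcal C}=\prod_{r\in\mathcal C}\partial_r$, we therefore have

$$\mathbb E[\zeta^{\mathcal C}F]=(1-\tau^2)^{|\mathcal C|}\,\mathbb E[\partial_{\mathcal C}F]. \tag{7}$$

### 5.1 Upper bound

Retain each check of a set $B$ independently with probability $\tau^2$. For sets $S,S'$ of bits, let $P_B(S,S')$ be the probability that they intersect or are joined by retained checks. The information-percolation theorem [11, Theorem 2], applied with the contraction coefficient $\tau^2$ of the channel (1), gives

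$$I(x_S;x_{S'}\mid z_B)\le|S|\,P_B(S,S')\log2.$$

Let $|S|\le k$, and let $f(x_S)$ and $f'(x_{S'})$ take the values $\pm1$. By the Cauchy–Schwarz and Pinsker inequalities,

$$\mathbb E\operatorname{Cov}(f,f'\mid z_B)^2\le\mathbb E\bigl(\mathbb E[f\mid x_{S'},z_B]-\mathbb E[f\mid z_B]\bigr)^2\le CP_B(S,S'). \tag{8}$$

Revealing a check $s\notin B$ changes the conditional mean of $f$ by $\tau z_s\operatorname{Cov}(f,\chi_s\mid z_B)/(1+\tau z_s\mathbb E[\chi_s\mid z_B])$. Hence

$$\mathbb E\max_{z_s}\bigl(\mathbb E[f\mid z_B,z_s]-\mathbb E[f\mid z_B]\bigr)^2\le C\tau^2P_B(S,\mathcal L(s)). \tag{9}$$

**Proposition 2.** $\mathbb E\|\varepsilon\|^2\le C\sum_{\ell\ge2}\ell\,\tau^{2\ell}Z_\ell$.

*Proof.* Give each $\ell$-loop the weight $\tau^{2\ell}$, and let $w_r$ be the total weight of the loops through check $r$. Fix a bit $i$ and put $w=\sum_{r\ni i}w_r$. Since $\sum_i\sum_{r\ni i}w_r=k\sum_\ell\ell\tau^{2\ell}Z_\ell$, it suffices to prove $\mathbb E\varepsilon_i^2\le Cw$. Below, $r$ and $s$ range over the checks containing $i$, and $S_r=\mathcal L(r)\setminus i$.

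A path that avoids $r$ and joins two distinct bits $j,l\in\mathcal L(r)$ closes into a loop through $r$. Thus $P_B(\{j\},\{l\})\le w_r/\tau^2$ whenever $r\notin B$. Splitting off one bit at a time and using (8), we get

$$\mathbb E\Bigl(\mathbb E[x^J\mid z_B]-\prod_{j\in J}\mathbb E[x_j\mid z_B]\Bigr)^2\le\frac{Cw_r}{\tau^2}\qquad(J\subseteq\mathcal L(r),\ r\notin B). \tag{10}$$

For $s\ne r$, let $p_{rs}=P_B(S_r,\mathcal L(s))$, where $B$ consists of all checks except $r$ and $s$. The connection can occur in two ways. Either $S_r$ is joined to $i$, which has probability at most $Cw_r/\tau^2$, or $S_r$ is joined to $S_s$ by a path, possibly trivial, that avoids $i$. The latter path closes through $s,i,r$ into a loop, and for fixed $r$ this loop determines both $s$ and the path. Therefore

$$\tau^4\sum_{s\ne r}p_{rs}\le(C\lambda+1)w_r\le Cw_r. \tag{11}$$

We now pass from $\eta_i$ to the second term of (6) in three steps.

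*Step 1.* Let $z^0$ be the syndrome bits of the checks not containing $i$, and put $q_r=\prod_{j\in S_r}\mathbb E[x_j\mid z^0]$. Let $P$ be the true law of $(x_i,z)$. Let $Q$ be the law that agrees with $P$ on $(x_i,z^0)$, and under which the $z_r$ are conditionally independent with means $\tau x_iq_r$. Since $x_i$ is independent of $z^0$, its posterior mean under $Q$ is

$$\hat\eta_i=\tanh\Bigl(\beta+\sum_rz_r\operatorname{artanh}(\tau q_r)\Bigr).$$

Order the checks containing $i$. Pinsker's inequality and the chain rule for relative entropy give

$$\mathbb E(\eta_i-\hat\eta_i)^2\le2\,\mathrm{KL}(P\|Q)\le C\tau^2\sum_r\mathbb E\bigl(\mathbb E[x^{S_r}\mid x_i,z^0,z_{<r}]-q_r\bigr)^2.$$

In the last conditional mean, removing $x_i$ costs at most $Cw_r/\tau^2$ in mean square, by (8). Removing $z_{<r}$ then costs at most $C\tau^2\sum_sp_{rs}$, by (9) and the orthogonality of martingale increments. Factorizing costs at most $Cw_r/\tau^2$, by (10). With (11), we obtain $\mathbb E(\eta_i-\hat\eta_i)^2\le Cw$.

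*Step 2.* Let $\eta_j^{\setminus r}$ be the mean of $x_j$ given all syndrome bits except $z_r$. Put

$$q_r'=\prod_{j\in S_r}\eta_j^{\setminus r},\qquad F_r=\operatorname{artanh}(\tau q'_r)-\operatorname{artanh}(\tau q_r).$$

By (9) and orthogonality again, $\mathbb EF_r^2\le C\tau^4\sum_sp_{rs}$. Also by (9), $\mathbb E(\partial_sF_r)^2\le C\tau^4p_{rs}$. The function $F_r$ does not depend on $z_r$, so (7) yields

$$\mathbb E[\zeta_r\zeta_sF_rF_s]=(1-\tau^2)^2\,\mathbb E[\partial_sF_r\,\partial_rF_s]\qquad(r\ne s).$$

Writing $z_r=\zeta_r+\tau\chi_r$ and using (11), we conclude that

$$\mathbb E\Bigl(\sum_rz_rF_r\Bigr)^2\le2(1+\lambda)\sum_r\mathbb EF_r^2+2\sum_{r\ne s}\mathbb E(\partial_sF_r)^2\le Cw.$$

*Step 3.* Let $\Delta_r$ be the largest absolute difference in (10) over all $J$, when $B$ consists of all checks except $r$. Bayes' formula gives

$$\eta_{\mathcal L(r)}=T_{\tau z_r}\bigl(\eta^{\setminus r}_{\mathcal L(r)}\bigr)+O(\tau\Delta_r).$$

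Applying $T_{\tau z_r}^{-1}$, we find $U_{ri}=z_r\operatorname{artanh}(\tau q'_r)+O(\tau^2\Delta_r)$. The sum of these remainders has mean square at most $CD\tau^4\sum_r\mathbb E\Delta_r^2\le C\lambda w$.

Since $\tanh$ is 1-Lipschitz, the three steps give $\mathbb E\varepsilon_i^2\le Cw$. ∎

### 5.2 Lower bound

Each loose loop contributes its own orthogonal component to the defect, and the rest of the graph cannot cancel it.

**Proposition 3.** $\mathbb E\|\varepsilon\|^2\ge c\sum_{\ell=3}^{\ell_0}\tau^{2\ell}Z^\circ_\ell$.

*Proof.* Let $\mathcal C=\{r_1,\dots,r_\ell\}$ be the checks, in order, of a loose loop through the bit $i$, with $\ell\le\ell_0$ and $r_1,r_\ell\ni i$. We shall show that

$$\mathbb E[\partial_{\mathcal C}\varepsilon_i]=\tau^\ell\bigl(\kappa_\ell+O(\sqrt\lambda)\bigr),\qquad\kappa_\ell=-2\mu^{1+\ell(k-2)}(1-\mu^2)^\ell\ne0. \tag{12}$$

Distinct loose loops have distinct sets of checks, and the functions $(1-\tau^2)^{-|\mathcal C|/2}\zeta^{\mathcal C}$ are orthonormal. The proposition thus follows from (7), (12) and Bessel's inequality, after summing over $i$.

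*Reduction to an isolated loop.* Let $B$ be the checks outside $\mathcal C$, and write $\langle\cdot\rangle$ for the average over independent samples from $p(x\mid z_B)$. For $a\in[-a_0,a_0]^\ell$, define

$$\pi_a(x)=\frac{\prod_p(1+a_p\chi_{r_p})}{\bigl\langle\prod_p(1+a_p\chi_{r_p})\bigr\rangle},\qquad\eta_j(a)=\langle x_j\pi_a\rangle,\qquad Y(a)=\sum_{s\in B,\ s\ni i}G_i\bigl(\tau z_s,\eta(a)_{\mathcal L(s)}\bigr).$$

Let $V$ be the set of bits involved in $\mathcal C$. Let $\nu$ be the law of $x_V$ given $z_B$, and $\nu_0$ its prior law. For $j\in V$, $\eta_j(a)$ depends only on $a$ and $\nu$. So we can define

$$\Psi(a,\nu,Y)=\eta_i(a)-\tanh\Bigl(\beta+G_i\bigl(a_1,\eta(a)_{\mathcal L(r_1)}\bigr)+G_i\bigl(a_\ell,\eta(a)_{\mathcal L(r_\ell)}\bigr)+Y\Bigr).$$

The derivatives of $\Psi$ of each fixed order are bounded, uniformly in $a$, in the probability vector $\nu$ and in $Y\in\mathbb R$. The defect $\varepsilon_i$ is the value of $\Psi(a,\nu,Y(a))$ at $a_p=\tau z_{r_p}$. Hence $\tau^{-\ell}\partial_{\mathcal C}\varepsilon_i$ is the average over $[-\tau,\tau]^\ell$ of the mixed derivative $\partial_{a_1}\!\cdots\partial_{a_\ell}[\Psi(a,\nu,Y(a))]$.

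To control $Y$, list $\mathcal L(s)\setminus i$ as $j_1,\dots,j_{k-1}$ and put $\alpha_s=\prod_qx^{(q)}_{j_q}$. Then

$$\sum_sz_s\prod_{j\in\mathcal L(s)\setminus i}\eta_j(a)=\Bigl\langle\Bigl(\sum_sz_s\alpha_s\Bigr)\prod_{q=1}^{k-1}\pi_a(x^{(q)})\Bigr\rangle.$$

Only the last product depends on $a$, and its derivatives are bounded. By (5), $Y$ and its derivatives up to order $\ell$ are therefore $O(R)$, where

$$R=\lambda+\tau\Bigl\langle\Bigl|\sum_sz_s\alpha_s\Bigr|\Bigr\rangle.$$

Lemma 1 bounds $|\sum_sz_s\alpha_s|$ by $|\sum_s\tilde z_s\alpha_s|+2\sum_sb_s$. The first sum consists of at most $D$ independent uniform signs. The second is binomial with mean at most $2k\tau D\le\sqrt D$. Both have $\ell$th moment $O(D^{\ell/2})$, so $\mathbb ER^\ell\le C\lambda^{\ell/2}$.

Each check is a channel of capacity at most $\tau^2$, so

$$I(x_V;z_B)\le I(x_V;z_B\mid x_{V^c})\le|V|D\tau^2.$$

Pinsker's inequality gives $\mathbb E\|\nu-\nu_0\|\le C\sqrt\lambda$. By the chain rule, the mixed derivative above equals

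$$(\partial_{a_1}\!\cdots\partial_{a_\ell}\Psi)(0,\nu_0,0)+O\bigl(\tau+\|\nu-\nu_0\|+R+R^\ell\bigr),$$

and the remainder has expectation $O(\sqrt\lambda)$.

*The isolated loop.* It remains to find the coefficient of $a_1\cdots a_\ell$ in $\Psi(a,\nu_0,0)$. We compute modulo $a_1^2$ and $a_\ell^2$. Summing over the $k-2$ bits that belong only to $r_p$ replaces $a_p$ by a pair coupling $\hat a_p=\mu^{k-2}a_p$.

Let $j\in\mathcal L(r_1)$ and $j'\in\mathcal L(r_\ell)$ be the neighbors of $i$ on the loop. Let $y,y'$ be their means and $\gamma$ their covariance when $a_1=a_\ell=0$. The function $\operatorname{artanh}\eta_i(a)-\beta$ is odd in $(a_1,a_\ell)$, so

$$\operatorname{artanh}\eta_i(a)\equiv\beta+\hat a_1y+\hat a_\ell y'.$$

By (5), the first $G_i$ in $\Psi$ is congruent to $\hat a_1\,\eta_j(a)|_{a_1=0}\equiv\hat a_1(y+\mu\gamma\hat a_\ell)$. Likewise, the second is congruent to $\hat a_\ell(y'+\mu\gamma\hat a_1)$. Thus

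$$\Psi(a,\nu_0,0)\equiv-2\mu(1-\mu^2)\,\gamma\,\hat a_1\hat a_\ell.$$

Finally, $\gamma$ is the covariance between the ends of a binary Markov chain. It is the product of the $\ell-2$ covariances of adjacent bits, divided by the $\ell-3$ variances of interior bits. Each such covariance is $\hat a_p((1-\mu^2)^2+O(\|a\|))$, and each variance is $1-\mu^2+O(\|a\|)$. The coefficient of $\hat a_2\cdots\hat a_{\ell-1}$ in $\gamma$ is therefore $(1-\mu^2)^{\ell-1}$. This proves (12). ∎

## 6 Stability of the decoder

The decoder reuses the same syndrome at every iteration. We therefore need a contraction estimate that holds simultaneously for all its states. The next lemma reduces a multilinear form to a quadratic one, and then uses the comparison of van Handel [13, Lemma 4.6], whose short proof we include.

**Lemma 4.** Let $J_1,\dots,J_K\subseteq\{1,\dots,N\}$ have sizes between 2 and $k$. Suppose that each point lies in at most $D$ of them, and each pair in at most $\omega$. For independent uniform signs $\tilde z_r$ and a suitable constant $C_0$,

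$$\mathbb E\sup_{y\in[0,1]^N}\Bigl(\sum_r\tilde z_ry^{J_r}-C_0\sqrt D\,\|y\|^2\Bigr)\le CNe^{-c\sqrt D}.$$

*Proof.* For $v,w\in[0,1]^N$ and $|J|\ge2$, we have

$$|v^J-w^J|\le\sum_{\{j,l\}\subseteq J}|v_jv_l-w_jw_l|. \tag{13}$$

To see this, assume by continuity that the entries are positive, and follow the path $y_j=v_j^{1-t}w_j^t$. We have $\log y^J=(|J|-1)^{-1}\sum_{\{j,l\}}\log(y_jy_l)$ and $y^J\le y_jy_l$. So $|dy^J/dt|\le\sum_{\{j,l\}}|d(y_jy_l)/dt|$. Each $y_jy_l$ is monotone in $t$, and integration gives (13).

For $j\ne l$, let $M_{jl}$ be the number of sets containing both, and put $M_{jj}=0$. Squares and products of vectors are taken entrywise. Put $\psi_j(y)=y_j\sqrt{(My^2)_j}$, $s=v^2+w^2$ and $d=v^2-w^2$. The identity

$$2(v_jv_l-w_jw_l)=(v_j-w_j)(v_l+w_l)+(v_j+w_j)(v_l-w_l)$$

gives

$$\sum_{j,l}M_{jl}(v_jv_l-w_jw_l)^2\le(v-w)^2\cdot M(v+w)^2\le2(s-2vw)\cdot Ms.$$

The arithmetic–geometric mean inequality gives

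$$\|\psi(v)-\psi(w)\|^2\ge\tfrac12(s\cdot Ms+d\cdot Md)-vw\cdot Ms.$$

Combining these with (13), and writing $|M|=(M^2)^{1/2}$, we obtain

$$\sum_r(v^{J_r}-w^{J_r})^2\le C\bigl(\|\psi(v)-\psi(w)\|^2+d\cdot|M|d\bigr). \tag{14}$$

By Jensen's inequality, replacing each $\tilde z_r$ by $\sqrt{\pi/2}$ times an independent standard Gaussian can only increase the expected supremum. Next we use the Sudakov–Fernique inequality in the form of [14]: of two Gaussian processes with the same mean function, the one with larger increment variances has the larger expected supremum. By (14), we may replace the random sum by a constant times

$$\xi\cdot\psi(y)+\xi'\cdot y^2,$$

where $\xi\sim\mathcal N(0,I)$ and $\xi'\sim\mathcal N(0,|M|)$ are independent. Since $\xi_j\psi_j(y)\le\frac12\sqrt D\,y_j^2+\xi_j^2(My^2)_j/(2\sqrt D)$, this expression is at most

$$\sum_ly_l^2X_l,\qquad X_l=\frac{\sqrt D}2+\frac{(M\xi^2)_l}{2\sqrt D}+\xi'_l.$$

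The entries of $M$ are at most $\omega$, and its row sums are at most $kD$. Hence

$$\mathbb E\exp\frac{(M\xi^2)_l}{4\omega}\le\exp\frac{kD}{2\omega},\qquad\operatorname{Var}\xi'_l\le\sqrt{(M^2)_{ll}}\le\sqrt{\omega kD}.$$

It follows that $\mathbb E(X_l-(2k+2)\sqrt D)_+\le Ce^{-c\sqrt D}$. Summing over $l$ proves the lemma. ∎

Let $H_i(m)=\sum_{r\ni i}z_r\,m^{\mathcal L(r)\setminus i}$.

**Lemma 5.** There are a constant $C_1$ and a function $\Xi(z)\ge0$, with $\mathbb E\Xi\le CNe^{-c\sqrt D}$, such that for all $a,m\in[-1,1]^N$,

$$a\cdot\bigl(H(m)-H(\eta)\bigr)\le C_1\sqrt D\bigl(\|a\|^2+\|m-\eta\|^2\bigr)+\Xi. \tag{15}$$

*Proof.* With $\delta=m-\eta$, the left side is

$$\sum_rz_r\sum_{i\in\mathcal L(r)}\ \sum_{\emptyset\ne J\subseteq\mathcal L(r)\setminus i}a_i\,\delta^J\,\eta^{\mathcal L(r)\setminus(J\cup\{i\})}. \tag{16}$$

Let $\Xi$ be the supremum of (16) minus $C_1\sqrt D(\|a\|^2+\|\delta\|^2)$, over $a\in[-1,1]^N$ and $\delta\in[-2,2]^N$.

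Number the bits of each check from 1 to $k$, and take posterior samples $x^{(1)},\dots,x^{(k)}$ given $z$. In (16), replace each factor $\eta_l$ by $x_l^{(q)}$, where $q$ is the position of $l$ in check $r$. Averaging over the samples restores (16), so this replacement can only increase the expected supremum.

Split $a$ and $\delta$ into positive and negative parts, and put $y=(a_+,a_-,\delta_+/2,\delta_-/2)\in[0,1]^{4N}$. Group the terms by the positions of $i$ and $J$ and by the choice of parts. This gives a bounded number of sums, each a bounded multiple of $\sum_rz_r\alpha_ry^{J_r}$. Here the signs $\alpha_r$ depend only on the samples, and the sets $J_r$ satisfy the hypotheses of Lemma 4.

Under the coupling of Lemma 1,

$$\sum_rz_r\alpha_ry^{J_r}\le\sum_r\tilde z_r\alpha_ry^{J_r}+\sum_jy_j^2N_j,\qquad N_j=\sum_{r:\,j\in J_r}b_r.$$

Conditionally on the samples, Lemma 4 applies to the first sum. Each $N_j$ is binomial with mean at most $\sqrt D$, so $\mathbb E(N_j-3\sqrt D)_+\le\mathbb Ee^{N_j-3\sqrt D}\le e^{-\sqrt D}$. As $\|y\|^2\le\|a\|^2+\|\delta\|^2$, a sufficiently large $C_1$ gives the claim. ∎

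**Proposition 6.** For every initial value and every $n\ge1$,

$$\|\eta-m^{(n)}-\varepsilon\|\le\tfrac13\|\varepsilon\|+C\sqrt\Xi+C4^{-n}\sqrt N.$$

*Proof.* Consider one iteration from $(m,u)$ to $(m',u')$. Put $d=\|m-\eta\|$ and $\tilde d=\|u-U\|$. Write (3) as

$$u'_{ri}=\tau z_rm^{\mathcal L(r)\setminus i}+z_r\Gamma_{ri}(m,u).$$

For $|m_j|\le1$ and $|u_{rj}|\le\rho$, the derivatives of $\Gamma_{ri}$ are $O(\tau^2)$ in the $m_j$ and $O(\tau)$ in the $u_{rj}$. Since (3) returns $U$ at $(\eta,U)$, we get

$$\|u'-U\|\le C(\sqrt\lambda\,d+\tau\tilde d),$$

$$\sum_{r\ni i}(u'_{ri}-U_{ri})=\tau\bigl(H_i(m)-H_i(\eta)\bigr)+R_i,\qquad\|R\|\le C(\lambda d+\sqrt\lambda\,\tilde d).$$

Let $a_i$ be $\tau(H_i(m)-H_i(\eta))$ truncated to $[-1,1]$. By (15),

$$\|a\|^2\le\tau\,a\cdot\bigl(H(m)-H(\eta)\bigr)\le C_1\sqrt\lambda\,(\|a\|^2+d^2)+\Xi,$$

so $\|a\|\le C\lambda^{1/4}d+C\sqrt\Xi$. Comparing (2) with (6) gives $|m'_i-\eta_i+\varepsilon_i|\le2|a_i|+|R_i|$. For small $\lambda_0$, therefore,

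$$\|m'-\eta+\varepsilon\|+\|u'-U\|\le\tfrac14(d+\tilde d)+C\sqrt\Xi. \tag{17}$$

Initially $d+\tilde d\le C\sqrt N$. By (17), after $n-1$ iterations,

$$d+\tilde d\le\tfrac43\|\varepsilon\|+C\sqrt\Xi+C4^{-n}\sqrt N.$$

One more application of (17) completes the proof. ∎

## 7 Main result

Proposition 6 places $\|\eta-m^{(n)}\|$ between $\frac23\|\varepsilon\|$ and $\frac43\|\varepsilon\|$, up to its last two terms. Squaring, taking expectations and using Propositions 2 and 3 gives the following theorem.

**Theorem 7.** Fix $k\ge2$, $\omega\ge1$, $\ell_0\ge3$ and $\beta>0$. There are $\lambda_0,c,C>0$ such that, if $A\in\mathcal A(D)$ and $D\tau^2\le\lambda_0$, then for every initial value and every $n\ge1$,

$$\frac cN\sum_{\ell=3}^{\ell_0}\tau^{2\ell}Z_\ell^\circ-\delta_n\ \le\ \mathcal E_n(A)\ \le\ \frac CN\sum_{\ell\ge2}\ell\,\tau^{2\ell}Z_\ell+\delta_n,\qquad\delta_n=C\bigl(e^{-c\sqrt D}+16^{-n}\bigr).$$

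We now fix $\lambda>0$, determine $\rho$ from $D\tau^2=\lambda$, and let $D\to\infty$. From here on, constants may also depend on $\lambda$ and $g$. Let $\mathcal E(A)=\limsup_n\mathcal E_n(A)$, with the standard initial value.

For $g\ge3$, let $W_g(D)$ be the supremum of $\mathcal E(A)$ over all $A\in\mathcal A(D)$ of girth at least $2g$. The case $g=3$ is exactly the sparsity condition of [1].

Let $v_g(D)$ be the least number of vertices of an ordinary graph with girth at least $g$ and average degree at least $D$. The girth conjecture for $h$ [3] asserts that, for all large $v$, some graph on $v$ vertices has girth greater than $2h$ and $\Omega(v^{1+1/h})$ edges. This is equivalent to $v_{2h+1}(D)=O(D^h)$. Passing to a bipartite subgraph with at least half of the edges shows that it is also equivalent to $v_{2h+2}(D)=O(D^h)$.

**Theorem 8.** Fix $k\ge2$, $\beta>0$ and $g\ge3$, and put $h=\lfloor(g-1)/2\rfloor$. For every sufficiently small fixed $\lambda>0$ and all large $D$,

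$$\frac c{v_g(D)}\le W_g(D)\le\frac C{D^h}.$$

Moreover, $W_g(D)=\Theta(D^{-h})$ if and only if the girth conjecture holds for $h$.

*Proof.* We use Theorem 7 with $\ell_0=2g+2$, and assume $k\lambda\le\frac12$.

*Upper bound.* Call a path between two bits an $s$-path if it has $s$ checks. At most $(kD)^s$ such paths start at a given bit. Since $2h<g$, two bits are joined by at most one $h$-path. They are thus joined by at most $(kD)^{s-h}$ $s$-paths for $s\ge h$. In the same way, a bit lies on at most $(kD)^{\ell-h}$ $\ell$-loops. Therefore

$$\frac1N\sum_{\ell\ge g}\ell\,\tau^{2\ell}Z_\ell\le\sum_{\ell\ge g}\tau^{2\ell}(kD)^{\ell-h}\le\frac{2(k\lambda)^g}{(kD)^h}. \tag{18}$$

*Lower bound.* We use three published facts.

- (a) $v_g(D)=O(D^g)$ [15].
- (b) For each $q\ge2$, a graph with $v$ vertices and $e\ge C_qv^{1+1/q}$ edges has at least $c_q(e/v)^{2q}$ cycles of length $2q$. This is due to Simonovits; see [16, Theorem 1.5(a)].
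- (c) For any two degrees that are at least 2, there are finite biregular bipartite graphs with these degrees and arbitrarily large girth [17].

Let $v=v_g(D)$, and take a graph of girth at least $g$ with $v$ vertices and $e=\lceil vD/2\rceil$ edges. Split each vertex of degree $d>D$ into $\lceil d/D\rceil$ vertices of degree at most $D$. The resulting graph $\mathcal G$ has at most $3v$ vertices, maximum degree at most $D$, and girth at least $g$. By (a) and (b), with $q=g+1$, it has at least $cD^{\ell_0}$ cycles of length $\ell_0$ when $D$ is large.

If $k=2$, take the vertices of $\mathcal G$ as bits and its edges as checks, and put $t=1$.

If $k\ge3$, use (c) to choose a bipartite graph $\Lambda$ of girth at least $2g$, with left degree $(k-2)e$ and right degree $D$. Let $t$ be its number of left vertices. Replace each left vertex by a copy of $\mathcal G$, again with vertices as bits and edges as checks. Regard the right vertices as auxiliary bits. Distribute the neighbors of each left vertex among the checks of its copy, $k-2$ to a check. The resulting matrix has row weight $k$ and column weight at most $D$, and $N\le(k+3)tv$.

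This matrix has girth at least $2g$. Indeed, a loop without auxiliary bits is a cycle in one copy of $\mathcal G$. Any other loop becomes, when the copies are contracted, a nonempty closed walk in $\Lambda$ with no repeated edge. It therefore visits at least $g$ auxiliary bits.

In both cases, the auxiliary bits within one copy are distinct, so every cycle of a copy is a loose loop. Hence

$$\frac{\tau^{2\ell_0}Z^\circ_{\ell_0}}N\ge\frac{c\,\tau^{2\ell_0}\,tD^{\ell_0}}{tv}=\frac{c\lambda^{\ell_0}}v.$$

By (a), this dominates $e^{-c\sqrt D}$, and Theorem 7 gives $W_g(D)\ge c/v$. In particular, the girth conjecture for $h$ implies $W_g(D)=\Theta(D^{-h})$.

*Converse.* Suppose that $W_g(D)\ge cD^{-h}$ for all large $D$. By Theorem 7, there is a matrix of girth at least $2g$ for which the first sum in (18) is at least a constant fraction of the second. So, for some $\ell\ge g$, some bit $i$ lies on at least $c(kD)^{\ell-h}$ $\ell$-loops.

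Put $s=\ell-h-1\ge h$. Let $X$ be the set of endpoints of $h$-paths from $i$, so that $|X|\le(kD)^h$. For a bit $l$, let $f(l)$ be the number of bits of $X\setminus l$ that share a check with $l$. Write the number of $s$-paths from $i$ to $l$ as $(kD)^{s-h}\pi(l)$. Then $0\le\pi(l)\le1$ and $\sum_l\pi(l)\le(kD)^h$.

An $\ell$-loop through $i$ consists of an $h$-path, one check and an $s$-path. Counting loops in this way gives

$$\sum_lf(l)\pi(l)\ge c(kD)^{h+1}.$$

Let $X'$ consist of the $(kD)^h$ bits with the largest values of $f$, or of all bits if there are fewer. The constraints on $\pi$ imply $\sum_{l\in X'}f(l)\ge c(kD)^{h+1}$. So at least $cD^{h+1}$ checks contain two bits of $X\cup X'$.

Choose one such pair from each of these checks. The pairs form a simple graph of girth at least $g$, because a repeated pair or a shorter cycle would give a forbidden loop. This graph has at most $2(kD)^h$ vertices and average degree at least $cD$. Thus $v_g(cD)\le2(kD)^h$ for all large $D$. Since $v_g$ is nondecreasing, $v_g(D)=O(D^h)$. ∎

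The girth conjecture holds for $h=1,2,3,5$. The examples are complete bipartite graphs and the incidence graphs of projective planes, generalized quadrangles and generalized hexagons [18]. Without any girth condition, a bit of $A\in\mathcal A(D)$ lies on at most $\omega(kD)^{\ell-1}$ $\ell$-loops, so Theorem 7 gives $\mathcal E(A)=O(1/D)$. We obtain:

**Corollary 9.** Fix $k\ge2$, $\omega\ge1$, $\beta>0$ and a sufficiently small $\lambda>0$. As $D\to\infty$, the supremum of $\mathcal E(A)$ over $A\in\mathcal A(D)$ has the following order.

| Additional condition on $A$ | Worst-case error |
|---|---|
| none (overlaps at most $\omega$) | $\Theta(D^{-1})$ |
| girth $\ge6$ (overlaps at most 1), or girth $\ge8$ | $\Theta(D^{-1})$ |
| girth $\ge10$, or girth $\ge12$ | $\Theta(D^{-2})$ |
| girth $\ge14$, or girth $\ge16$ | $\Theta(D^{-3})$ |
| girth $\ge22$, or girth $\ge24$ | $\Theta(D^{-5})$ |

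## 8 Discussion

Theorem 7 explains why the vanishing of the $\rho^2$ term has so little effect in this regime. An $\ell$-loop has weight $\tau^{2\ell}$, and a bit can lie on about $D^{\ell-1}$ of them. Loops of every fixed length can then contribute at the same order, $\lambda^\ell/D$. Excluding the shortest ones raises the power of $\lambda$ and leaves the power of $D$ unchanged. The latter improves only when longer paths between two bits become unique, which happens at every second step in the girth.

The matrices constructed for Theorem 8 are very long when $k\ge3$, but at girth 6 there is a short explicit example. Let $k\ge3$ and let $D\ge k$ be prime. Take as bits the points of $\{1,\dots,k\}\times\mathbb F_D$, and as checks the $D^2$ nonvertical lines. Any two columns overlap in at most one position, so the principal term of [1] is zero for every syndrome. Yet the noncollinear triples with first coordinates $1,2,3$ give $D^3-D^2$ loose 3-loops. By Theorem 7 and (18), the error is of order $\lambda^3/D$ for large $D$.

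Our results concern the marginals, and not the bit error rate of the hard decisions. They assume a fixed row weight and a small $\lambda$, and we have not optimized $\lambda_0$. When most columns have weight near $D$, the code $[A\mid I]$ has low rate, and the results say nothing about hard checks on $A$ itself. Within this regime, the first case left undetermined is girth 18. There, a worst-case error of order $D^{-4}$ is equivalent to the existence of graphs with $v$ vertices, $\Omega(v^{5/4})$ edges and no cycle of length at most 8.
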